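\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\bar\rho}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Risk}{\mathcal{E}}

\title{Finite-Sample Limits of Off-Policy TD Estimation\\ without a Stability Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The off-policy value error bound of Liu et al.\ (2015) for gradient TD decays as $n^{-1/4}$ and requires Kolter's linear matrix inequality. We determine the best possible bound, in the same model of independent transitions, when no condition is placed on the TD matrix. Let $\gamma$ be the discount factor, let $\rho_{\max}>\gamma^{-2}$ bound the importance ratios, and let $p=\log\rho_{\max}/\log(1/\gamma)$. We find the minimax error jointly in the sample size, the dimension, the feature conditioning, the approximation error and the error in the importance ratios, up to factors depending only on $\gamma$ and $\rho_{\max}$. Uniformly over realizable problems, the error is of order $n^{-1/4}$ if $\gamma^4\rho_{\max}<1$, of order $(\log n/n)^{1/4}$ if $\gamma^4\rho_{\max}=1$, and of order $n^{-1/p}$ otherwise. If the feature covariance has smallest eigenvalue at least $\nu$, the optimal approximation factor is of order $\nu^{-(p-2)/4}$. The lower bounds hold for every estimator. They are attained by a one-pass, polynomial-time reweighting of LSTD, which works even when the TD matrix is singular.
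\end{abstract}

\section{INTRODUCTION}

Gradient temporal difference (GTD) methods converge on off-policy data, but their limit need not be close to the value function. \citet{liu} gave a finite-sample analysis of these methods which bounds the value error by a multiple of the best approximation error plus a term of order $n^{-1/4}$. They also bounded the effect of inexact importance ratios, and they asked for tighter value approximation bounds in the off-policy case.

Their off-policy bound assumes a linear matrix inequality (LMI) due to \citet{kolter}. This is a strong assumption, since it already makes ordinary TD(0) stable. The bound therefore does not cover the unstable problems for which GTD was designed. Known hardness results show that no guarantee is possible for arbitrary off-policy data. However, the model of Liu et al.\ has two further properties: states come from the stationary distribution of the behavior policy, and the importance ratios are at most $\rho_{\max}$. We ask what these two properties give without the LMI.

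We answer this question up to constant factors in Theorem~\ref{thm:main}. Each of the three sources of error considered by Liu et al.\ has an exact cost, governed by the exponent $p$ with $\gamma^p\rho_{\max}=1$. Table~\ref{tab} shows two special cases. Ordinary TD can be unstable as soon as $p>2$, yet in both cases the sampling error keeps its on-policy order for all $p<4$. For $\gamma=0.9$, the two thresholds are $\rho_{\max}\approx1.23$ and $\rho_{\max}\approx1.52$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Source of error & Arbitrary features & $d$ well-conditioned features\\
\hline
$n$ samples, $2<p<4$ & $n^{-1/4}$ & $(d/n)^{1/2}$\\
$n$ samples, $p=4$ & $(\log n/n)^{1/4}$ & $(d\log d/n)^{1/2}$\\
$n$ samples, $p>4$ & $n^{-1/p}$ & $(d^{p/2-1}/n)^{1/2}$\\
approximation error $\varepsilon$ & $\varepsilon^{2/p}$ & $d^{(p-2)/4}\,\varepsilon$\\
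mean absolute ratio error $\beta$ & $\beta^{1/p}$ & $d^{(p-1)/2}\,\beta$\\
\hline
\end{tabular}
\caption{Contributions to the minimax value error. The last column assumes $d\ge2$, covariance eigenvalues at least of order $1/d$, large $n$, and small $\varepsilon$ and $\beta$.}
\label{tab}
\end{table}

The lower bounds use chains along which features grow while the behavior policy's visits become rare. The main technical contribution is the matching estimator. With isolated transitions it cannot use multi-step returns or eligibility traces, and it has no model of a density ratio. It instead weights each sample by an explicit step function of a quadratic form in the features, and learns the quadratic form online.

\section{PRELIMINARIES}

Consider a finite Markov decision process with discount $\gamma\in(0,1)$ and possibly random rewards in $[-1,1]$. The target policy $\pi$ has transition matrix $P$ and value function $V$. The behavior policy $\pi_b$ has a stationary distribution $\xi$, and $\pi(a|s)\le\rb\,\pi_b(a|s)$ for all $s,a$. Here $\rb$ is short for $\rho_{\max}$. We write $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$, $\Xi=\operatorname{diag}(\xi)$ and $\|f\|_\xi^2=f^\top\Xi f$.

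The features are the rows of a matrix $\Phi$ and satisfy $\|\phi(s)\|\le1$. Unmarked norms are Euclidean or operator norms, and $\|x\|_M^2=x^\top Mx$. Features with $d$ entries bounded by $L$ take this form after division by $L\sqrt d$.

We draw $n$ independent transitions $(s_t,a_t,r_t,s_t')$ with $s_t\sim\xi$ and $a_t\sim\pi_b(\cdot|s_t)$. By stationarity, $s_t'$ also has law $\xi$. An estimator sees what GTD sees,
\[
(\phi_t,\hat\rho_t,r_t,\phi_t')=\big(\phi(s_t),\hat\rho(s_t,a_t),r_t,\phi(s_t')\big),\qquad t=1,\dots,n,
\]
and returns a vector $\hat\theta$. The reported ratio $\hat\rho(s,a)\in[0,\rb]$ may differ from $\rho(s,a)$. With $\Delta\phi=\phi-\gamma\phi'$, set
\[
A=\E[\rho\,\phi\,\Delta\phi^\top],\qquad b=\E[\rho r\phi],\qquad C=\E[\phi\phi^\top].
\]

\subsection{THE OFF-POLICY BOUND FOR GRADIENT TD}

GTD algorithms approximate the TD fixed point $A^{-1}b$. Proposition~5 of \citet{liu} assumes that $A$ and $C$ are nonsingular and that
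\begin{equation}\label{eq:lmi}
\begin{bmatrix}C&\Phi^\top\Xi P\Phi\\ \Phi^\top P^\top\Xi\Phi&C\end{bmatrix}\succeq0.
\end{equation}
It bounds the value error by $\frac{1+\gamma\sqrt{\rb}}{1-\gamma}\min_\theta\|V-\Phi\theta\|_\xi+O(n^{-1/4})$, where the last constant depends on the problem.

The LMI implies $x^\top Ax\ge(1-\gamma)\|x\|_C^2$. Without it, Cauchy--Schwarz and stationarity give only $x^\top Ax\ge(1-\gamma\sqrt{\rb})\|x\|_C^2$. Stability is thus automatic if $\gamma^2\rb<1$. We study the regime where it can fail, and assume throughout that
\[
g:=\gamma^2\rb>1,\qquad\text{equivalently}\qquad p:=\frac{\log\rb}{\log(1/\gamma)}>2 .
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $\gamma$ and $\rb$.

\subsection{RELATED WORK}

Later analyses of GTD improve the rate at which the TD equation is solved \citep{dalal,raj}. They do not change its solution, which can be arbitrarily inaccurate off-policy \citep{kolter}. For general off-policy distributions, realizability and a well-conditioned $C$ do not suffice for efficient evaluation \citep{wang,ajx}. \citet{perdomo} characterize when estimators based on first and second moments succeed, and \citet{coverage} give refined bounds for LSTD in terms of $A^{-1}$. The closest work on misspecification is by \citet{ajs}, who find the optimal approximation factor as a function of quantities that include the smallest singular value of $C^{-1/2}AC^{-1/2}$. These guarantees degenerate as $A$ becomes singular. Ours do not involve $A$.

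Tournament methods can work from realizability and coverage conditions \citep{xie,jia}, but they enumerate pairs of candidate functions. \citet{hu} obtain minimax exponents determined by overlap and mixing, for a scalar policy value estimated from partially observed trajectories. Our lower bounds combine a reset chain of the kind used there with the geometric error amplification of \citet{wang}. The second family also uses state aliasing, as in \citet{ajs}.

The idea of reweighting samples to enforce a matrix inequality is due to \citet{kolter}. \citet{pop} compute such weights from a positive semidefinite multiplier, as we do. Other weights come from follow-on traces \citep{etd}, occupancy ratios \citep{vdl} or moment matching \citep{li}. Our analysis borrows polynomial potentials from online learning \citep{cbl} and a determinant argument from stochastic regression \citep{lai}. To our knowledge, the weight function below and the rates of Theorem~\ref{thm:main} are new.

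\section{MINIMAX FORMULATION}

Fix an integer $d\ge1$ and numbers $\nu\ge0$ and $\varepsilon,\beta\in[0,1]$. We consider all problems of the above form that satisfy three assumptions.

\begin{assumption}[\textbf{Features}]\label{a1}
The feature dimension is at most $d$, and $C\succeq\nu I$.
\end{assumption}
\begin{assumption}[\textbf{Approximation}]\label{a2}
Some $\theta^\circ$ with $\|\theta^\circ\|\le1$ has $\|V-\Phi\theta^\circ\|_\xi\le\varepsilon$.
\end{assumption}
\begin{assumption}[\textbf{Ratios}]\label{a3}
$\E|\hat\rho-\rho|\le\beta$.
\end{assumption}

The unit ball plays the role of the bounded feasible set of Liu et al. Taking $\nu=0$ removes the conditioning assumption.

\begin{definition}
The minimax squared error $\Risk$ is the infimum of all $x$ for which some estimator satisfies $\|V-\Phi\hat\theta\|_\xi^2\le x$ with probability at least $9/10$ on every problem obeying Assumptions~\ref{a1}--\ref{a3}.
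\end{definition}

The dimension enters through the function
\[
h(k)=\begin{cases}k^{2-p/2}&\text{if }p<4,\\ \log(ek)&\text{if }p=4,\\ 1&\text{if }p>4.\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $0\le\nu\le\nu_0:=(1-\gamma^2)^2/2$, and set $d_*=\min\{d,1/\nu,\sqrt n\}$ and $\zeta=h(d_*)/n$. For every $n\ge1$,
\begin{equation}\label{eq:main}
\Risk\asymp\min\{\zeta^{2/p},\ \nu^{1-p/2}\zeta\}
+\min\{\varepsilon^{4/p},\ \nu^{1-p/2}\varepsilon^2\}
+\min\{\beta^{2/p},\ \nu^{1-p}\beta^2\}.
\end{equation}
For $\nu=0$, each minimum is read as its first entry.
\end{theorem}

Each minimum equals its first entry when that entry is at least $\nu$, and its second entry otherwise. Table~\ref{tab} lists the square roots in the cases $\nu=0$, $d\ge\sqrt n$ and $\nu=\nu_0/d$. The theorem follows from Propositions~\ref{p:stat}--\ref{p:upper}, as shown in Appendix~\ref{app:main}.

Both directions use the same notation. A \emph{scale} is a number $\lambda=\gamma^{2K}$ with $K\ge0$ an integer. For a given scale, put
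\[
\Gamma=g^K=\lambda^{1-p/2},\qquad m_j=\gamma^{2j}/\lambda,\qquad d_j=\min\{d,m_j\},\qquad G=\sum_{j=0}^Kg^jd_j .
\]
Note that $\rb^{-K}=\lambda^{p/2}=\lambda/\Gamma$.

\begin{lemma}\label{l:G}
$G\asymp\lambda^{1-p/2}\,h(\min\{d,1/\lambda\})$.
\end{lemma}
\begin{proof}
Write $G=\Gamma\sum_{i=0}^Kg^{-i}\min\{d,\gamma^{-2i}\}$. Let $i_0$ be the largest $i\le K$ with $\gamma^{-2i}\le d$, so that $\gamma^{-2i_0}\asymp\min\{d,1/\lambda\}$. The terms with $i\le i_0$ equal $(\gamma^4\rb)^{-i}=(\gamma^{-2i})^{2-p/2}$, and their sum has order $h(\gamma^{-2i_0})$. Any remaining terms decay geometrically and sum to at most a constant times the term $i=i_0$.
\end{proof}

\section{LOWER BOUNDS}

Our examples have two actions, \emph{go} and \emph{reset}. Unless stated otherwise, the target policy always goes and the behavior policy goes with probability $1/\rb$. Going moves along a chain of depths $0,\dots,K$ and then to a state $\bot$. Resetting returns to depth $0$. The state $\bot$ has zero features, and going from $\bot$ leads to $\bot$. Unspecified rewards are zero, and unspecified reported ratios are exact. We will use $1-1/\rb>1-\gamma^2$.

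\subsection{SAMPLING ERROR}

The first example has one block of coordinates for each depth. Block $j$ affects the value at depth $0$, but only rewards at depth $j$ carry information about it.

\begin{proposition}\label{p:stat}
For every scale $\lambda\ge\nu/\nu_0$, we have $\Risk\gtrsim\min\{\lambda,G/n\}$, even if $\varepsilon=\beta=0$.
\end{proposition}
\begin{proof}
\emph{Block sizes.} For $j=K,K-1,\dots,0$, set $k_j=\min\{\lfloor m_j\rfloor,\,d-\sum_{i>j}k_i\}$. Then $\sum_jk_j\le d$, $k_j\le d_j$ and $\sum_{i\ge j}k_i\ge d_j/2$. Exchanging the order of summation gives
\begin{equation}\label{eq:blocks}
\sum_jg^jk_j\le G\le\frac{2g}{g-1}\sum_jg^jk_j .
\end{equation}
Blocks of size zero are omitted below.

\emph{The problem.} A state other than $\bot$ is a pair $(j,u)$, where $j$ is the depth and $u=(u_0,\dots,u_K)$ consists of signed standard basis vectors $u_i\in\mathbb R^{k_i}$. Going preserves $u$. Resetting draws all $u_i$ independently and uniformly. Under $\xi$, depth $j$ has probability $(1-1/\rb)\rb^{-j}$, and $u$ is uniform given the depth.

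Block $i$ of $\phi(j,u)$ is $\sqrt{1-\gamma^2}\,\gamma^{i-j}u_i$ if $i\ge j$, and zero otherwise. Thus $\|\phi\|\le1$. The random signs make $C$ block diagonal, and depth $0$ alone shows that block $i$ satisfies
\begin{equation}\label{eq:Cblock}
C_i\succeq\nu_0\gamma^{2i}k_i^{-1}I\succeq\nu_0\lambda I\succeq\nu I .
\end{equation}
Let $N=\max\{n,G/\lambda\}$ and $\tau_j^2=k_j\rb^j/(8N)$. Consider the vectors $\theta$ whose block $\theta_j$ has entries $\pm\tau_j$. Since $k_j\rb^j\le g^j/\lambda$, Eq.~\ref{eq:blocks} gives $\|\theta\|^2\le G/(8N\lambda)\le1/8$. Going from $(j,u)$ earns a reward in $\{-1,1\}$ with mean $\sqrt{1-\gamma^2}\,u_j^\top\theta_j$. This mean equals $\Delta\phi^\top\theta$, so $V=\Phi\theta$ and all the assumptions hold.

\emph{Testing the signs.} We use Assouad's argument. Two laws on $\{-1,1\}$ with means $\pm x$, where $0\le x\le1/2$, have KL divergence $x\log\frac{1+x}{1-x}\le4x^2$. Flipping one sign in block $j$ changes only the reward law on an event of probability at most $\rb^{-j}/k_j$. The divergence between the two data laws is therefore at most $4n\tau_j^2\rb^{-j}/k_j\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniformly random signs, any estimator thus gets each sign wrong with probability at least $1/4$.

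By Eq.~\ref{eq:Cblock}, the squared error is at least the total weight of the wrong signs, where a sign in block $j$ has weight $\nu_0\gamma^{2j}\tau_j^2/k_j=\nu_0g^j/(8N)$. The wrong fraction of the weight lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. For some fixed $\theta$, the squared error is then at least $\nu_0\sum_jg^jk_j/(64N)\gtrsim G/N$ with probability at least $1/7>1/10$.
\end{proof}

\noindent\textbf{Remark:} The proof allows the estimator to see the states and to know the transitions and both policies. It also applies to a stationary trajectory of length $n$, because the divergence depends only on expected visit counts.

\subsection{APPROXIMATION ERROR AND INEXACT RATIOS}

\begin{proposition}\label{p:bias}
For every scale $\lambda\ge\nu/\nu_0$ and all $n,d\ge1$,
\[
\Risk\gtrsim\min\{\lambda,\lambda^{1-p/2}\varepsilon^2\}
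\qquad\text{and}\qquad
\Risk\gtrsim\min\{\lambda,\lambda^{1-p}\beta^2\}.
\]
\end{proposition}
\begin{proof}
Use states $0,\dots,K,s_+,s_-,\bot$ and one feature, with $\phi(j)=\gamma^{K-j}$ and $\phi(s_\pm)=0$. At state $K$, replace the usual actions by $a_+$ and $a_-$. The behavior policy chooses between them uniformly. The target policy chooses $a_\pm$ with probability $(1\pm\tau)/2$, where $|\tau|\le\tau_*:=\min\{1,\rb-1\}$. Action $a_\pm$ earns $\pm x$ and leads to $s_\pm$. At $s_\pm$, both usual actions earn $\pm y$, and going leads to $\bot$.

The distribution $\xi$ does not depend on $(\tau,x,y)$. It satisfies
\[
\xi(K)=\xi(0)\lambda^{p/2},\qquad \xi(s_\pm)=\xi(K)/2,\qquad \xi(0)=(1-1/\rb)(1-\xi(K)).
\]
Hence $\xi(0)\ge(1-\gamma^2)/2\ge\nu_0$ and $C\ge\nu_0\lambda\ge\nu$. With $\theta^\circ=\tau(x+\gamma y)$, we have $V=\Phi\theta^\circ$ except at $s_\pm$, where $V(s_\pm)=\pm y$. So $\|V-\Phi\theta^\circ\|_\xi^2\le y^2\lambda^{p/2}$.

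For the first bound, take $x=0$, $\tau=\tau_*$ and the two values $y=\pm\min\{1,\varepsilon\lambda^{-p/4}\}$. The states $s_+$ and $s_-$ have equal mass, features and transitions, so the two problems have the same observation law.

For the second bound, take $x=1$, $y=0$ and the two values $\tau=\pm\min\{\tau_*,\beta\lambda^{-p/2}\}$. Report $\hat\rho=1$ at state $K$. Then $\E|\hat\rho-\rho|=\xi(K)|\tau|\le\beta$, and again the observation laws coincide.

In each pair $|\theta^\circ|\le1$, and the two value functions are at distance at least $2\sqrt{\nu_0\lambda}\,|\theta^\circ|$. On one problem of the pair, the squared error is at least $\nu_0\lambda|\theta^\circ|^2$ with probability at least $1/2$. Substituting $\theta^\circ$ gives both claims.
\end{proof}

\noindent\textbf{Remark:} In the second pair, $\E[\hat\rho-\rho]=0$. A bound on the signed mean error, as written in Proposition~6 of \citet{liu}, therefore cannot replace Assumption~\ref{a3}.

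\section{A MATCHING ALGORITHM}

Multiplying a sample by a function of $s_t$ and the past preserves the fact that $V$ has zero expected importance-weighted TD error. We use this freedom to make the empirical TD matrix nearly positive definite, while keeping large weights rare.

\subsection{THE WEIGHTS}

Fix a scale $\lambda=\gamma^{2K}$. Define the \emph{level} of $z\in[0,1]$ as
\[
j(z)=\min\{j\ge0:z\le\lambda\gamma^{-2j}\}\in\{0,\dots,K\}.
\]
Let $J$ be the largest $j\le K$ with $m_j\ge d$, or $J=0$ if there is none. For $0\le j\le K$, set
\begin{equation}\label{eq:mu}
\mu_j=g^{-j}+g^{-(K-j)/2}+g^{-|J-j|/2}+g^jd_j/G,
\end{equation}
and set $\mu_{K+1}=0$. The first term lets the weighted TD matrix dominate the covariance. The second controls the approximation error and the cost of learning the weights. The last two control the sampling noise. With $\kappa=6\rb/(1-\gamma^2)$, define
\[
\omega_j=\kappa g^j\sum_{i=2}^{j+1}\mu_i,\qquad c_j=\mu_jg^j,\qquad\psi_j=\lambda\mu_j\rb^j .
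\]
The weights $\omega_j$ are nondecreasing, and $\omega_0=0$. We have $\mu_j\le4$ and $\sum_j\mu_j\le5/(1-g^{-1/2})$. With $B=5\kappa/(1-g^{-1/2})$, it follows that
\begin{equation}\label{eq:facts}
\omega_j\le Bg^j,\qquad1\le c_j\le Bg^j,\qquad\frac{\omega_j^2}{c_j}\le\frac{B^2g^j}{\mu_j}\le B^2\Gamma,\qquad c_{j(z)}\,z\le\psi_{j(z)}.
\end{equation}

The next lemma replaces the LMI. For each test matrix $W$, it gives weights that make the TD matrix nearly positive against $W$. These weights do not depend on the dynamics.

\begin{lemma}\label{l:gain}
Let $0\preceq W\preceq I$ and $z=\phi^\top W\phi$. Then
\[
\E\big[\omega_{j(z)}\,\rho\,\phi^\top W\Delta\phi\big]\ge3\,\E[\psi_{j(z)}]-12\rb\lambda .
\]
\end{lemma}
\begin{proof}
Let $z'=\phi'^\top W\phi'$ and $U(z)=\frac12\int_0^z\omega_{j(u)}\,du$. Since $W\succeq0$, we have $\phi^\top W\Delta\phi\ge(z-\gamma^2z')/2$. Since the weights are nondecreasing,
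\[
\omega_{j(z)}\,\phi^\top W\Delta\phi\ge U(z)-U(\gamma^2z').
\]
Multiply by $\rho$ and take expectations. We have $\E[\rho|s]=1$, $\rho\le\rb$ and $U\ge0$, and $z'$ has the law of $z$. The expectation in the lemma is therefore at least $\E D(z)$, where
\[
D(z)=U(z)-\rb\,U(\gamma^2z)=\frac12\int_0^z\big(\omega_{j(u)}-g\,\omega_{j(\gamma^2u)}\big)\,du .
\]
The integrand is zero on level $0$. On level $i\ge1$, it equals $\omega_i-g\omega_{i-1}=\kappa g^i\mu_{i+1}\ge0$. If $z$ has level $j\ge2$, integrating over level $j-1$ alone gives
\[
D(z)\ge\tfrac12\kappa g^{j-1}\mu_j\cdot\lambda\gamma^{-2(j-1)}(1-\gamma^2)=3\psi_j .
\]
If $j\le1$, then $D(z)\ge0\ge3\psi_j-12\rb\lambda$.
\end{proof}

\subsection{THE REWEIGHTED LSTD ALGORITHM}

Algorithm~\ref{alg} handles all test matrices at once. It keeps a multiplier $X_t$ that accumulates the directions in which positivity has failed so far, and applies Lemma~\ref{l:gain} to a power of $X_t$.

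Write $\sym(M)=(M+M^\top)/2$. For symmetric $M$, let $M_+$ be $M$ with its negative eigenvalues set to zero. Let $q\ge2$ be the smallest even integer with $\gamma^{2/(q-1)}\ge g^{-1/2}$, and put
\[
B_1=3\rb B,\qquad B_2=12\rb+2B,\qquad\eta=\frac1{50qB_2n\lambda},\qquad\Lambda=n\lambda+\frac1\eta .
\]

\begin{algorithm}[h]
\caption{Reweighted LSTD with scale $\lambda$ and ridge switch $\chi\in\{0,1\}$}\label{alg}
\begin{algorithmic}[1]
\STATE $X_1=0$
\FOR{$t=1,\dots,n$}
\STATE $j_t=j(\phi_t^\top X_t^{q-1}\phi_t)$
\STATE $Z_t=\omega_{j_t}\hat\rho_t\sym(\phi_t\Delta\phi_t^\top)-c_{j_t}\phi_t\phi_t^\top$
\STATE $X_{t+1}=(X_t-\eta Z_t)_+$; if $\|X_{t+1}\|>1$, abort and output $0$
\ENDFOR
\STATE $\hat A=\sum_t\omega_{j_t}\hat\rho_t\phi_t\Delta\phi_t^\top$ and $\hat b=\sum_t\omega_{j_t}\hat\rho_tr_t\phi_t$
\STATE OUTPUT $\hat\theta=(\hat A+\chi\Lambda I)^{-1}\hat b$, or $0$ if the matrix is singular
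\end{algorithmic}
\end{algorithm}

The sums can be accumulated online. The algorithm then stores $O(d^2)$ numbers and computes one eigendecomposition per sample.

\subsection{FINITE-SAMPLE PERFORMANCE BOUND}

Throughout this subsection we assume
\begin{equation}\label{eq:cond}
n\lambda^{p/2}\ge B_0,\qquad\E|\hat\rho-\rho|\le\beta\le\lambda^{p/2},
\end{equation}
where $B_0\ge1$ is a sufficiently large constant depending only on $\gamma$ and $\rb$. We also keep Assumption~\ref{a1}. Sums over $t$ include only the steps that are executed. Define
\[
S=n\lambda I+\sum_tc_{j_t}\phi_t\phi_t^\top,\qquad\delta_t=r_t+\gamma V(s_t')-V(s_t).
\]

\begin{lemma}\label{l:stable}
The algorithm aborts with probability at most $1/50$, and $\E\sum_t\psi_{j_t}\le B_2n\lambda$. If it does not abort, then $\sym(\hat A)\succeq S-\Lambda I$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:stable}.
\end{proof}

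\begin{lemma}\label{l:noise}
The vector $N_1=\sum_t\omega_{j_t}\rho_t\delta_t\phi_t$ satisfies $\E\|N_1\|_{S^{-1}}^2\lesssim G$.
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:noise}.
\end{proof}

\begin{proposition}\label{p:upper}
Assume Eq.~\ref{eq:cond}, and assume that $\chi=1$ or $\nu\ge B_0\lambda$. For any fixed vector $\theta^\circ$, with probability at least $9/10$,
\[
\|V-\Phi\hat\theta\|_\xi^2\lesssim\frac Gn+\lambda^{1-p/2}\|V-\Phi\theta^\circ\|_\xi^2+\lambda^{1-p}\beta^2+\chi\lambda\|\theta^\circ\|^2 .
\]
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:upper}.
\end{proof}

\noindent\textbf{Remark:} For $\chi=0$, the norm of $\theta^\circ$ plays no role. One may then take $\Phi\theta^\circ$ to be the orthogonal projection of $V$, as in the bound of Liu et al.

\section{FURTHER ANALYSIS}

\subsection{WHAT THE MATRIX INEQUALITY PROVIDES}

Let $\varepsilon=\beta=\nu=0$ and $d\ge\sqrt n$, and restrict the class to problems satisfying Eq.~\ref{eq:lmi}. The minimax value error is then of order $n^{-1/4}$ for every $p$.

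For the lower bound, use the construction of Proposition~\ref{p:stat} with $K=0$, $k_0=\lfloor\sqrt n\rfloor$ and $N=n$. It has $\|\theta\|^2\le1/8$ and $\Phi^\top\Xi P\Phi=0$, and it forces a squared error of order $k_0/n$.

For the upper bound, the empirical means of $A$ and $b$ have errors $O(n^{-1/2})$ in Frobenius norm with probability $9/10$, by Chebyshev's inequality. Run ordinary LSTD with ridge $\alpha$ equal to a large multiple of $n^{-1/2}$. Its parameter error $x$ satisfies $(1-\gamma)\|x\|_C^2+\frac\alpha2\|x\|^2\lesssim\alpha\|x\|$, so $\|x\|_C^2\lesssim n^{-1/2}$.

Comparing with Theorem~\ref{thm:main}, the LMI can be dropped without changing this uniform rate exactly when $\gamma^4\rho_{\max}<1$. Under misspecification, dropping it has a cost for every $p>2$: the constant approximation factor becomes one of order $\nu^{-(p-2)/4}$.

\subsection{THE UNWEIGHTED FIXED POINT}

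The limit of GTD cannot satisfy Theorem~\ref{thm:main}, because the failure found by \citet{kolter} occurs inside our class. Take the plain chain $0,\dots,K,\bot$ with a fixed $K>1/(\gamma\sqrt{\rb}-1)$. Let $\phi(j)=a^{K-j}$ with $a\in[\rb^{-1/2},\gamma]$, and pay reward $\varepsilon>0$ at state $0$. Then $\|V\|_\xi\le\varepsilon$, $C\ge\xi(K)\gtrsim1$, $b=\varepsilon\xi(0)a^K$ and
\[
A=\xi(K)+(1-\gamma/a)\sum_{j<K}\xi(j)a^{2(K-j)} .
\]
This is positive at $a=\gamma$ and equals $\xi(K)(1-K(\gamma\sqrt{\rb}-1))<0$ at $a=\rb^{-1/2}$. Near a zero of $A$, the fixed point $b/A$ has arbitrarily large value error, however small $\varepsilon$ is. Algorithm~\ref{alg} has error $O(\varepsilon+n^{-1/2})$ uniformly over this family.

\section{SUMMARY}

We determined how far the off-policy value bound of Liu et al.\ can be taken once its conditions on the TD matrix are removed. Stationary sampling and bounded importance ratios suffice for polynomial rates. We found the exact order of the sampling, approximation and ratio errors, including the logarithm at $\gamma^4\rho_{\max}=1$.

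The result has some limits. It is stated at a fixed confidence level, the constants in $\gamma$ and $\rho_{\max}$ are not optimized, and the scale is tuned using the class parameters. The estimator also needs quadratic memory, and we make no claim that these rates are attainable at the linear cost of GTD.

\begin{small}
\begin{thebibliography}{99}
\bibitem[Amortila et al.(2020)]{ajx} P.~Amortila, N.~Jiang, T.~Xie. A variant of the Wang--Foster--Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.
\bibitem[Amortila et al.(2023)]{ajs} P.~Amortila, N.~Jiang, C.~Szepesv\'ari. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023. arXiv:2307.13332.
\bibitem[Amortila et al.(2026)]{coverage} P.~Amortila, A.~Huang, A.~Krishnamurthy, N.~Jiang. A unifying view of coverage in linear off-policy evaluation. ICLR, 2026. arXiv:2601.19030.
\bibitem[Cesa-Bianchi and Lugosi(2003)]{cbl} N.~Cesa-Bianchi, G.~Lugosi. Potential-based algorithms in on-line prediction and game theory. \emph{Machine Learning}, 2003.
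\bibitem[Dalal et al.(2020)]{dalal} G.~Dalal, B.~Sz\"or\'enyi, G.~Thoppe. A tale of two-timescale reinforcement learning with the tightest finite-time bound. AAAI, 2020.
\bibitem[Hu and Wager(2023)]{hu} Y.~Hu, S.~Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 2023.
\bibitem[Jia et al.(2024)]{jia} Z.~Jia, A.~Rakhlin, A.~Sekhari, C.-Y.~Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
\bibitem[Kolter(2011)]{kolter} J.~Z.~Kolter. The fixed points of off-policy TD. NIPS, 2011.
\bibitem[Lai and Wei(1982)]{lai} T.~L.~Lai, C.~Z.~Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 1982.
\bibitem[Li and Jiang(2026)]{li} X.~Li, N.~Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.
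\bibitem[Liu et al.(2015)]{liu} B.~Liu, J.~Liu, M.~Ghavamzadeh, S.~Mahadevan, M.~Petrik. Finite-sample analysis of proximal gradient TD algorithms. UAI, 2015. arXiv:2006.14364.
\bibitem[Perdomo et al.(2022)]{perdomo} J.~C.~Perdomo, A.~Krishnamurthy, P.~Bartlett, S.~Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.
\bibitem[Raj et al.(2022)]{raj} A.~Raj, P.~Joulani, A.~Gy\"orgy, C.~Szepesv\'ari. Faster rates, adaptive algorithms, and finite-time bounds for linear composition optimization and gradient TD learning. AISTATS, 2022.
\bibitem[Roderick et al.(2023)]{pop} M.~Roderick, G.~Manek, F.~Berkenkamp, J.~Z.~Kolter. Projected off-policy Q-learning (POP-QL) for stabilizing offline reinforcement learning. arXiv:2311.14885, 2023.
\bibitem[Sutton et al.(2016)]{etd} R.~S.~Sutton, A.~R.~Mahmood, M.~White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{JMLR}, 2016.
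\bibitem[Tropp(2015)]{tropp} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 2015.
\bibitem[van der Laan and Kallus(2025)]{vdl} L.~van der Laan, N.~Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
\bibitem[Wang et al.(2021)]{wang} R.~Wang, D.~P.~Foster, S.~M.~Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.
\bibitem[Xie and Jiang(2021)]{xie} T.~Xie, N.~Jiang. Batch value-function approximation with only realizability. ICML, 2021.
\end{thebibliography}
\end{small}

\appendix

\section{PROOF OF LEMMA~\ref{l:stable}}\label{app:stable}

We track the potential $\tr X_t^q$. Condition on the first $t-1$ samples, and suppose that step $t$ is executed. Dropping the time index, we have $0\preceq X\preceq I$. Put $W=X^{q-1}$, $Y=-\eta Z$, $j=j(\phi^\top W\phi)$ and $j'=j(\phi'^\top W\phi')$. Since $q$ is even,
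\begin{equation}\label{eq:expand}
\tr\big[((X+Y)_+)^q\big]\le\tr\big[(X+Y)^q\big]=\tr X^q-q\eta\tr(WZ)+R,
\end{equation}
where $R$ sums the traces of all products containing at least two factors $Y$.

\emph{The linear term.} We have $|\omega_j\phi^\top W\Delta\phi|\le2B\Gamma$ and $\Gamma\beta\le\lambda$. Replacing $\rho$ by $\hat\rho$ in Lemma~\ref{l:gain} therefore costs at most $2B\lambda$. With the last inequality of Eq.~\ref{eq:facts}, we get
\begin{equation}\label{eq:linear}
\E\tr(WZ)\ge2\E\psi_j-B_2\lambda .
\end{equation}

\emph{The remainder.} Let $i=\max\{j,j'\}$, $H=\gamma^{2(K-i)/(q-1)}$ and $y=B_1\eta g^i$. For $u\in\{\phi,\phi'\}$, the definition of the levels gives $u^\top X^{q-1}u\le H^{q-1}$. As $\|u\|\le1$, H\"older's inequality in an eigenbasis of $X$ gives $u^\top X^au\le H^a$ for integers $0\le a\le q-1$. By Cauchy--Schwarz,
\[
|u^\top X^av|\le H^a\qquad\text{for }u,v\in\{\phi,\phi'\}.
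\]
The matrix $Y$ is a linear combination of the matrices $uv^\top$ with $u,v\in\{\phi,\phi'\}$. Its coefficients have absolute sum at most $\eta(2\rb\omega_j+c_j)\le y$. By cyclicity, the trace of a product with $k$ factors $Y$ has the form $\tr(X^{a_1}Y\cdots X^{a_k}Y)$ with $\sum_l a_l=q-k$. Expanding each $Y$ bounds its absolute value by $y^kH^{q-k}$.

The choice of $q$ gives $H\ge g^{-(K-i)/2}$. Hence
\[
y/H\le B_1\eta\Gamma g^{-(K-i)/2}\le B_1\eta\Gamma\min\{1,\mu_i\}.
\]
Taking $B_0\ge2^qB_1^2$ in Eq.~\ref{eq:cond} ensures $2^qB_1^2\eta\Gamma\le1$. In particular $y\le H$, and
\[
|R|\le2^q\,\frac yH\,y\,H^{q-1}\le2^qB_1^2\eta^2\Gamma\,\mu_ig^i\lambda\gamma^{-2i}\le\eta\psi_i\le\eta(\psi_j+\psi_{j'}).
\]
By stationarity, $j$ and $j'$ have the same law. So $\E|R|\le2\eta\E\psi_j\le q\eta\E\psi_j$.

\emph{Summing over steps.} By Eqs.~\ref{eq:expand} and~\ref{eq:linear}, each executed step increases the potential by at most $q\eta(B_2\lambda-\E\psi_j)$ in conditional expectation. Whether step $t$ is executed depends only on earlier samples. If $X_{\rm last}$ is the last multiplier computed, we obtain
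\[
\E\tr X_{\rm last}^q+q\eta\,\E\sum_t\psi_{j_t}\le q\eta B_2n\lambda=\frac1{50}.
\]
An abort implies $\tr X_{\rm last}^q>1$, so the first two claims follow.

Finally, $M_+\succeq M$ for every symmetric $M$. Without an abort, we therefore have $I\succeq X_{n+1}\succeq-\eta\sum_tZ_t$. Since $\sum_tZ_t=\sym(\hat A)-S+n\lambda I$, this is the third claim.\qed

\section{PROOF OF LEMMA~\ref{l:noise}}\label{app:noise}

Let $S_t$ and $M_t$ be the versions of $S$ and $N_1$ that use only the executed steps up to $t$. Given the past and $s_t$, both $j_t$ and $S_t$ are determined, and the Bellman equation shows that $\rho_t\delta_t$ has mean zero. Since $S_t^{-1}\preceq S_{t-1}^{-1}$ and $|\rho_t\delta_t|\le2\rb/(1-\gamma)$, an executed step satisfies
\[
\E\big[\|M_t\|_{S_t^{-1}}^2\,\big|\,\text{past},s_t\big]\le\|M_{t-1}\|_{S_{t-1}^{-1}}^2+\frac{4\rb^2}{(1-\gamma)^2}\,\omega_{j_t}^2\phi_t^\top S_t^{-1}\phi_t .
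\]
It thus suffices to show $\E Q\lesssim G$ for $Q=\sum_t\omega_{j_t}^2\phi_t^\top S_t^{-1}\phi_t$.

Let $n_j$ count the steps at level $j$, and set $f_j=n_j\psi_j/(n\lambda)$. Lemma~\ref{l:stable} gives $\E\sum_jf_j\le B_2$. Let $S_t^{(j)}\preceq S_t$ consist of $n\lambda I$ and the contributions from level $j$ only. At a step of level $j$,
\[
c_j\phi_t^\top S_t^{-1}\phi_t\le c_j\phi_t^\top(S_t^{(j)})^{-1}\phi_t=1-\frac{\det S_{t-1}^{(j)}}{\det S_t^{(j)}}\le\log\frac{\det S_t^{(j)}}{\det S_{t-1}^{(j)}} .
\]
These logarithms telescope. We have $n_jc_j/(n\lambda)=f_jm_j$, so the arithmetic--geometric mean inequality bounds their sum by $d\log(1+f_jm_j/d)$. By Eq.~\ref{eq:facts},
\[
Q\le B^2\sum_{j=0}^K\frac{g^jd}{\mu_j}\log\Big(1+\frac{f_jm_j}d\Big).
\]

If $m_j<d$, the $j$th summand is at most $g^jm_jf_j/\mu_j\le Gf_j$, by the fourth term of Eq.~\ref{eq:mu}.

If $m_j\ge d$, then $j\le J$, $g^Jd\le G$ and $m_J\le\gamma^{-2}d$. The third term of Eq.~\ref{eq:mu} gives $g^jd/\mu_j\le Gg^{-(J-j)/2}$. Moreover,
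\[
\log(1+f_jm_j/d)\le f_j+\log(m_j/d)\le f_j+2(J-j+1)\log(1/\gamma).
\]
Because $\sum_{k\ge0}(k+1)g^{-k/2}$ is finite, the two cases give $Q\lesssim G(1+\sum_jf_j)$. Taking expectations finishes the proof.\qed

\section{PROOF OF PROPOSITION~\ref{p:upper}}\label{app:upper}

\emph{The empirical covariance.} We use the matrix Bernstein inequality with intrinsic dimension \citep[Theorem~7.7.1]{tropp}. Let $Y_t$ be independent centered symmetric matrices with $\|Y_t\|\le L$ and $\sum_t\E Y_t^2\preceq\Sigma$, and let $v=\|\Sigma\|$. For $x\ge\sqrt v+L/3$, it gives
\[
\Pr\Big[\lambda_{\max}\Big(\sum_tY_t\Big)\ge x\Big]\le\frac{4\tr\Sigma}{v}\exp\Big(-\frac{x^2/2}{v+Lx/3}\Big).
\]
Apply this to all $n$ samples, with $T=(C+\lambda I)^{-1/2}$ and $Y_t=T(C-\phi_t\phi_t^\top)T$. We may take $L=1/\lambda$ and $\Sigma=(n/\lambda)(TCT+uu^\top)$ for any unit vector $u$. Then $n/\lambda\le v\le2n/\lambda$ and $\tr\Sigma/v\le2/\lambda$.

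For $n\lambda\ge18$, the choice $x=n/2$ is allowed and gives failure probability at most $(8/\lambda)e^{-n\lambda/18}$. Eq.~\ref{eq:cond} implies $n\lambda\ge B_0\lambda^{1-p/2}\ge B_0(1+(p/2-1)\log(1/\lambda))$. So this probability is at most $1/50$ for large $B_0$. Outside the failure event, $\sum_{t=1}^n\phi_t\phi_t^\top\succeq\frac n2(C-\lambda I)$.

\emph{Reduction to the residual.} Suppose this inequality holds and the algorithm does not abort. Since $c_j\ge1$, we have $S\succeq nC/2$. If $\chi=1$, Lemma~\ref{l:stable} gives $\sym(\hat A+\Lambda I)\succeq S$. If $\chi=0$, then $\nu\ge B_0\lambda$, and taking $B_0\ge4(1+50qB_2)$ gives $S\succeq2\Lambda I$. In both cases,
\[
\sym(\hat A+\chi\Lambda I)\succeq S/2 .
\]
The matrix $\hat A+\chi\Lambda I$ is thus invertible. The error $x=\hat\theta-\theta^\circ$ satisfies $\frac12\|x\|_S^2\le x^\top(\hat b-\hat A\theta^\circ-\chi\Lambda\theta^\circ)$. Therefore
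\begin{equation}\label{eq:res}
n\|x\|_C^2\le2\|x\|_S^2\le8\,\|\hat b-\hat A\theta^\circ-\chi\Lambda\theta^\circ\|_{S^{-1}}^2 .
\end{equation}

\emph{Bounding the residual.} Let $e=V-\Phi\theta^\circ$ and $e_t=e(s_t)-\gamma e(s_t')$. Then $r_t-\Delta\phi_t^\top\theta^\circ=\delta_t+e_t$, so $\hat b-\hat A\theta^\circ=N_1+N_2+N_3$ with
\[
N_2=\sum_t\omega_{j_t}\hat\rho_te_t\phi_t,\qquad N_3=\sum_t\omega_{j_t}(\hat\rho_t-\rho_t)\delta_t\phi_t .
\]
Lemma~\ref{l:noise} bounds $N_1$. For any vector $u$, Cauchy--Schwarz gives
\[
(u^\top N_2)^2\le\|u\|_S^2\sum_t\frac{\omega_{j_t}^2}{c_{j_t}}\hat\rho_t^2e_t^2 .
\]
By Eq.~\ref{eq:facts} and stationarity, $\E\|N_2\|_{S^{-1}}^2\le4B^2\rb^2\Gamma n\|e\|_\xi^2$. Next, $\E\|N_3\|\lesssim n\Gamma\beta$ and $\|N_3\|_{S^{-1}}^2\le\|N_3\|^2/(n\lambda)$. Finally, $\|\Lambda\theta^\circ\|_{S^{-1}}^2\lesssim n\lambda\|\theta^\circ\|^2$.

Apply Markov's inequality to $\|N_1\|_{S^{-1}}^2$, $\|N_2\|_{S^{-1}}^2$ and $\|N_3\|$, each with failure probability $1/50$. Including the abort and covariance events, the total failure probability is at most $1/10$. Otherwise Eq.~\ref{eq:res} gives
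\[
\|x\|_C^2\lesssim G/n+\Gamma\|e\|_\xi^2+\Gamma^2\beta^2/\lambda+\chi\lambda\|\theta^\circ\|^2 .
\]
The claim follows from $\Gamma=\lambda^{1-p/2}$ and $\|V-\Phi\hat\theta\|_\xi^2\le2\|e\|_\xi^2+2\|x\|_C^2$.\qed

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:main}

Let $a_1=\zeta^{2/p}$, $a_2=\varepsilon^{4/p}$ and $a_3=\beta^{2/p}$ be the first entries in Eq.~\ref{eq:main}. All three are at most $1$.

\emph{The effective dimension.} We first show that
\begin{equation}\label{eq:eff}
G/n\lesssim\lambda^{1-p/2}\zeta\ \text{ if }\lambda\gtrsim\max\{\nu,a_1\},
\qquad
G/n\gtrsim\lambda^{1-p/2}\zeta\ \text{ if }\lambda\lesssim\max\{\nu,a_1\}.
\end{equation}
By Lemma~\ref{l:G}, we must compare $h(\min\{d,1/\lambda\})$ with $h(d_*)$. There is nothing to prove for $p>4$.

For the first claim it suffices that $\min\{d,1/\lambda\}\lesssim d_*$. This is clear if $d_*$ equals $d$ or $1/\nu$. If $d_*=\sqrt n$, it follows from $a_1\ge n^{-1/2}$.

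For the second claim, use $a_1\le(h(\sqrt n)/n)^{2/p}$. For $p<4$, this gives $1/a_1\ge\sqrt n$ and hence $\min\{d,1/\lambda\}\gtrsim d_*$. For $p=4$, it gives $1/a_1\ge n^{1/4}$ and hence $\min\{d,1/\lambda\}\gtrsim\sqrt{d_*}$. This suffices because $h$ is then logarithmic.

\emph{Lower bound.} For each $i$, take the smallest scale $\lambda\ge\max\{\nu/\nu_0,a_i\}$. If this maximum is zero, the $i$th term vanishes and can be skipped. Otherwise $\lambda\asymp\max\{\nu,a_i\}$. Propositions~\ref{p:stat} and~\ref{p:bias} and Eq.~\ref{eq:eff} give
\[
\Risk\gtrsim\lambda(a_i/\lambda)^{p/2}\quad(i=1,2),\qquad\Risk\gtrsim\lambda(a_3/\lambda)^{p}.
\]
Each right side has the order of the $i$th minimum in Eq.~\ref{eq:main}. The largest of the three minima is at least a third of their sum.

\emph{Upper bound.} Let $a=\max_ia_i$. Since $a^{p/2}\ge\max\{1/n,\beta\}$, every scale $\lambda\ge B_0a$ satisfies Eq.~\ref{eq:cond}.

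If $\nu\ge\gamma^{-2}B_0^2a$, take $\chi=0$ and the largest scale $\lambda\le\nu/B_0$. Then $\lambda\asymp\nu$ and $\lambda\ge B_0a$. Proposition~\ref{p:upper} and Eq.~\ref{eq:eff} bound $\Risk$ by a constant times the sum of the second entries in Eq.~\ref{eq:main}. In this case those entries are the minima.

Otherwise $\nu\lesssim a$, and the right side of Eq.~\ref{eq:main} has order $a$. If $B_0a>1$, output $0$, which has squared error at most $(1-\gamma)^{-2}\lesssim a$. If $B_0a\le1$, take $\chi=1$ and the smallest scale $\lambda\ge B_0a$. Then $\lambda\asymp a$. By Assumption~\ref{a2} and Eq.~\ref{eq:eff}, each of the four terms in Proposition~\ref{p:upper} is $\lesssim a$.\qed

\end{document}
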